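# Detecting the Positive Patterns of Deterministic Büchi Automata: Size Versus Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bohn and Löding build deterministic Büchi automata from safe DFAs, which detect the positive patterns of the language. For a language with an $n$-state automaton, reporting the first pattern at once can require $2^n$ states, while polynomially many states suffice to report some pattern eventually. We ask how many states are needed to report by the end of the $r$-th pattern. Up to polylogarithmic factors in the exponent, the worst case is $2^{n/r}$ for all $r\le n^{1/3}$. This law does not continue, since for $r=n$ the worst case is $2^{\sqrt n}$ in the same sense. Size $2^{o(n)}$ is possible exactly if $r$ tends to infinity, and size $2^{n^{o(1)}}$ exactly if $r\ge n^{2-o(1)}$. For $r\ge n^2$ the worst case is $(1+o(1))n^2$, which improves the known cubic bound for safe DFAs.

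**2012 ACM Subject Classification** Theory of computation → Automata over infinite objects

**Keywords and phrases** deterministic Büchi automata, safe DFAs, state complexity, trade-offs

## 1 Introduction

A deterministic Büchi automaton (DBA) accepts an infinite word by signalling progress infinitely often. Its language prescribes on which words this happens, but not at which positions. Unlike deterministic finite automata (DFAs), DBAs have no unique minimal form, and minimizing them is NP-hard [1, 9]. This has motivated a search for notions of progress that depend only on the language [2, 3, 4, 5, 7].

One such notion underlies the learning algorithm of Bohn and Löding [3]. For a prefix-independent language $L$, a finite word $u$ is a *positive pattern* if every periodic word whose period starts with $u$ belongs to $L$. A DFA is *safe* for $L$ if it accepts only positive patterns, and accepts a prefix of each word in $L$. Restarting a safe DFA whenever it accepts gives a DBA for $L$. For general languages, one safe DFA per residual is used.

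Two safe DFAs are given in [3] for the language of an $n$-state DBA. The first accepts all positive patterns and can have $2^n$ states. It is the source of the exponential bound on the data needed by the learner. The second simulates the DBA until it has seen more than $n^2$ accepting transitions. It has only $O(n^3)$ states, but it may let many patterns pass before it reacts.

In this paper we ask what lies between these two constructions. A safe DFA has *delay* $r$ if it accepts at the latest when it has read $r$ consecutive positive patterns. The accepting transitions of the resulting DBA then count the patterns in the input up to a factor of $r$. Let $S(n,r)$ be the number of states needed for delay $r$, in the worst case over the languages of $n$-state DBAs. We prove the following, where $\tilde\Theta$ hides factors polylogarithmic in $n$.

- For all $r\le n^{1/3}$ we have $S(n,r)=2^{\tilde\Theta(n/r)}$. Moreover, $S(n,r)=2^{o(n)}$ if and only if $r\to\infty$.
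- Linear delay still has a superpolynomial cost, namely $S(n,n)=2^{\tilde\Theta(\sqrt n)}$.
- We have $S(n,r)=2^{n^{o(1)}}$ if and only if $r\ge n^{2-o(1)}$. So no polynomial construction can lower the exponent of the quadratic waiting time in [3].
- For $r\ge n^2$, and also without any bound on the delay, $(1+o(1))n^2$ states are necessary and sufficient.

For $n^{1/3}<r<n$ our bounds do not match. They place $\log S(n,r)$ between $n/r+\sqrt n$ and $(n^3/r)^{1/4}$, up to polylogarithmic factors.

Positive patterns can be described by placing tokens on the states of the DBA and removing each token when it leaves the rejecting cycles. A word is a pattern if it removes all tokens. A small DFA cannot remember where the surviving tokens are, and has to work with supersets of their positions. Our main construction is a recursive procedure that manages such supersets. The lower bounds force the DFA to lose what it has learned, over an almost quadratic number of stages.

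Positive patterns also occur in later work. They are the words of priority 0 in the precise priority mappings of [4], which lead to canonical parity automata that can be exponentially large. Löding and Walukiewicz [7] use them to describe the minimal history-deterministic co-Büchi automata of [2]. These are small, but by a result of Kuperberg and Skrzypczak [6] they can be exponentially smaller than all deterministic ones. We borrow from [6] the idea of letters that permute tokens and letters that remove one token. The languages used there have no small DBA, so the new task in our lower bounds is to keep the DBA small. We are not aware of earlier bounds that relate the size of a safe DFA to its delay.

Section 2 fixes the terminology. In Section 3 we determine the size of safe DFAs with unrestricted delay. Section 4 presents the constructions for small delay, Section 5 proves the lower bounds, and Section 6 concludes.

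## 2 Preliminaries

A DBA is a tuple $\mathcal A=(Q,\Sigma,\iota,\delta,\beta)$ with initial state $\iota$, transition function $\delta:Q\times\Sigma\to Q$, and accepting transitions $\beta\subseteq Q\times\Sigma$. It accepts the words whose run uses $\beta$ infinitely often. We assume that all states are reachable. The size of an automaton is its number of states, and $\log$ denotes the binary logarithm.

Let $L=L(\mathcal A)$ and $u^{-1}L=\{w\mid uw\in L\}$. We write $p\sim q$ if the same language is accepted from the states $p$ and $q$. The *class* $Q_u$ of a finite word $u$ is the set of states from which $u^{-1}L$ is accepted. When $u$ is the input read so far, we call $Q_u$ the *current class*.

▶ **Definition 1** ([3], Definition 7). *The set of* positive patterns, *or just* patterns, *of a DBA language $L$ is*
$$\mathcal K(L)=\{u\in\Sigma^+\mid (uy)^\omega\in L\text{ for each }y\in\Sigma^*\text{ with }(uy)^{-1}L=L\}.$$
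*A DFA is* safe *for $L$ if it accepts only words from $\mathcal K(L)$, and accepts a prefix of every word in $L$.*

Given a safe DFA for each residual of $L$, their *combination* starts in the DFA for $L$. Whenever the running DFA accepts, it takes an accepting transition to the initial state of the DFA for the current residual. This DBA accepts $L$ [3, Lemma 10].

▶ **Definition 2.** *An* $r$-fold pattern *of $L$ is a word $u_1\cdots u_r$ with $u_i\in\mathcal K((u_1\cdots u_{i-1})^{-1}L)$ for all $i$. A safe DFA has* delay $r$ *if it accepts a prefix of every $r$-fold pattern.*

We let $S(n,r)$ be the least number such that every language of a DBA with at most $n$ states, over any alphabet, has a safe DFA with delay $r$ and at most $S(n,r)$ states. We write $S(n,\infty)$ if the delay is unrestricted. The function $S$ is non-decreasing in $n$ and non-increasing in $r$. Asymptotic bounds refer to $n\to\infty$.

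▶ **Example 3.** Consider the words over $\{1,\dots,n\}$ in which each letter occurs infinitely often. This language has an $n$-state DBA, and its patterns are the words that contain all letters. Delay 1 requires $2^n$ states [3, Proposition 14]. For delay $r$, split the alphabet into $r$ groups of at most $\lceil n/r\rceil$ letters. Treat the groups in turn, each time waiting until all letters of the group have been seen. This takes at most $r2^{\lceil n/r\rceil}$ states. ◀

We call a transition *quiet* if it lies on a cycle without accepting transitions. We set $p\cdot u=\delta(p,u)$ if the run from $p$ on $u$ uses only quiet transitions, and leave $p\cdot u$ undefined otherwise. We think of a *token* that starts on $p$, follows the input, and *dies* at the first transition that is not quiet. For $P\subseteq Q$, the set $P\cdot u$ consists of the defined values $p\cdot u$ with $p\in P$.

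The next lemma restates [3, Lemmas 8 and 9], see also [7, Lemma 3.12].

▶ **Lemma 4.** *For all $v,u\in\Sigma^*$ we have $u\in\mathcal K(v^{-1}L)$ if and only if $Q_v\cdot u=\emptyset$.*

**Proof.** Both sides fail for $u=\varepsilon$. Let $u\ne\varepsilon$ and $L'=v^{-1}L$. If $p\cdot u$ is defined for some $p\in Q_v$, then some word $uy$ labels a cycle on $p$ without accepting transitions. Hence $(uy)^{-1}L'=L'$ and $(uy)^\omega\notin L'$. Conversely, suppose that $y$ has these two properties. Then the run on $v(uy)^\omega$ eventually repeats a cycle without accepting transitions that starts in some $p\in Q_v$ and is labelled by a power of $uy$. So $p\cdot u$ is defined. ◀

We note three consequences.

- Extensions of patterns are patterns. We can therefore assume that a safe DFA has a single accepting state, which is a sink.
- The subset construction on tokens gives $S(n,r)\le 2^n$.
- On a word in $v^{-1}L$, all tokens from $Q_v$ die. So every word in $L$ has an $r$-fold pattern as a prefix, and the condition in Definition 2 implies the second condition for being safe.

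## 3 Safe DFAs of Quadratic Size

Fix a DBA $\mathcal A$ with $n$ states and let $L=L(\mathcal A)$. We introduce a family of at most $n^2$ sets that can serve as supersets of the token positions. It refines the argument on pairs of runs behind [3, Lemma 16].

The *pair graph* has the vertices $(q,p)$ with $q\sim p$. It has an edge from $(q,p)$ to $(\delta(q,a),p\cdot a)$ whenever $p\cdot a$ is defined. Give its strongly connected components distinct numbers from $\{1,\dots,n^2\}$ such that no edge leads to a larger number. The *rank* $\rho(q,p)$ is the number of the component of $(q,p)$.

We refer to a vertex $x=(q,p)$ as a *cover* with *head* $q$, and associate with it the set
$$U(x)=\{p'\in Q\mid p'\sim q\text{ and }\rho(q,p')\le\rho(x)\}.$$
If $U(x)\cdot a$ is non-empty, we let $x\cdot a$ be a fixed pair of maximal rank among the pairs $(\delta(q,a),p'')$ with $p''\in U(x)\cdot a$. Otherwise $x\cdot a$ is undefined, and $U(x\cdot a)$ stands for the empty set. This notation extends to words. For a set $X$ of covers, let $U(X)=\bigcup_{x\in X}U(x)$.

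Each class is of the form $U(x)$: take any head in the class and a pair of maximal rank with this head. We fix a cover $x_0$ with $U(x_0)=Q_\varepsilon$.

▶ **Lemma 5.** *Let $x$ be a cover with head $q$, and let $u\in\Sigma^*$.*

1. *$U(x)\cdot u\subseteq U(x\cdot u)$.*
2. *If $x\cdot u$ is defined, then $\rho(x\cdot u)\le\rho(x)$. The inequality is strict if $q\cdot u$ is undefined.*

**Proof.** Heads follow $\delta$, so it suffices to consider a letter $a$. The first claim holds by the choice of $x\cdot a$.

For the second claim, there is $p'\in U(x)$ with an $a$-edge from $(q,p')$ to $x\cdot a$. Hence $\rho(x\cdot a)\le\rho(q,p')\le\rho(x)$. If equality holds, then this edge starts a cycle of the pair graph, say with label $av$. The word $(av)^\omega$ is rejected from $p'$, and therefore from $q$. Since $av$ also labels a cycle on $q$, that cycle has no accepting transition. So $q\cdot a$ is defined. ◀

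For lower bounds we use that every safe DFA $\mathcal D$ implicitly maintains a superset of the token positions. For a state $s$ of $\mathcal D$, let $\mathrm{Tok}(s)$ be the union of the sets $Q_\varepsilon\cdot u$ over all words $u$ that lead to $s$. Write $su$ for the state reached from $s$ on $u$. By the definition and Lemma 4,
$$\mathrm{Tok}(s)\cdot u\subseteq\mathrm{Tok}(su),\qquad\text{and}\qquad \mathrm{Tok}(s)=\emptyset\text{ if $s$ is accepting.}\tag{1}$$

▶ **Theorem 6.** *We have $S(n,n^2)\le n^2+1$ for all $n$, and $S(n,\infty)\ge n^2-n+2$ for all primes $n$. Hence $S(n,r)=(1+o(1))n^2$ for $n^2\le r\le\infty$.*

**Proof.** Use the covers as states of a DFA with initial state $x_0$, and direct all undefined transitions to an accepting sink. By Lemmas 4 and 5(1), it accepts only patterns. The head of its state is always in the current class. So by Lemma 5(2), each factor of an $r$-fold pattern lowers the rank or leads to the sink. Hence the DFA has delay $n^2$.

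For the lower bound, let $Q=\mathbb Z_n$ and $\Sigma=\{a,b\}$. The letter $a$ leads from $q$ to $q+1$. The letter $b$ loops on each $q\neq0$, and leads from $0$ to $1$ by the only accepting transition. Give an occurrence of $b$ the colour $-i \bmod n$ if it is preceded by $i$ letters $a$. The run from $q$ takes its accepting transitions by waiting for the colours $q,q+1,q+2,\dots$ in turn. It therefore accepts if and only if all colours occur infinitely often. Thus all states are equivalent. All non-accepting transitions are quiet.

Let $\mathcal D$ be safe for this language, and let $e$ be a multiple of $n$ that is at least the size of $\mathcal D$. The state $s_i$ reached on $a^e(ba^{e+1})^i$ lies on an $a$-cycle of $\mathcal D$. By (1), we have $|\mathrm{Tok}(s_0)|=n$ and $|\mathrm{Tok}(s_{i+1})|\ge|\mathrm{Tok}(s_i)|-1$. The word $a^e(ba^{e+1})^\omega$ is in the language, so these sizes reach 0.

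Thus for each $0<j<n$ there is an $i$ with $|\mathrm{Tok}(s_i)|=j$. Along the $a$-cycle of $s_i$ the sizes cannot decrease, so they are constant. The sets on this cycle are therefore exactly the rotations of $\mathrm{Tok}(s_i)$. Since $n$ is prime, there are $n$ of them. Together with the full and the empty set, we obtain $n(n-1)+2$ different sets, and hence as many states.

The last claim follows by monotonicity, because the largest prime up to $n$ is $(1-o(1))n$. ◀

The DFAs that this proof gives for the residuals of $L$ differ only in their initial states, and a cover determines its class. Their combination can therefore be built on the set of covers. So each $n$-state DBA is equivalent to a DBA with at most $n^2$ states in which the target of an accepting transition depends only on the residual reached.

## 4 Safe DFAs with Small Delay

In this section we show that the speed-up of Example 3 is possible for every DBA, up to polylogarithmic factors, as long as $r\le n^{1/3}$. We first introduce a way to describe DFAs by programs. Then we explain the idea of the construction, define it, and analyze it.

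A *monitor* is a deterministic program with finite memory. Its memory contains the current state of $\mathcal A$ and may contain sets of covers. It reads input only through the instruction $\mathsf{Watch}(W)$, where $W$ is a subset of the current class. This instruction reads letters until $W$ is empty. On a letter $a$, it updates the state of $\mathcal A$, replaces $W$ by $W\cdot a$, and replaces every stored cover $x$ by $x\cdot a$. Undefined covers are discarded. One execution of $\mathsf{Watch}$ is called a *round*.

▶ **Lemma 7.** *Suppose that a monitor uses $b$ bits of memory, never starts more than $r$ rounds, and performs only terminating computations between rounds. Suppose also that it halts only after all tokens from $Q_\varepsilon$ have died. Then $L$ has a safe DFA with delay $r$ and at most $2^b+1$ states.*

**Proof.** The states are the configurations in which the monitor is about to read a letter, and an accepting sink that represents halting. By Lemma 4, this DFA accepts only patterns. Let $u_1\cdots u_r$ be an $r$-fold pattern. A round that is running at the beginning of $u_i$ watches tokens in the current class, and these die during $u_i$. By induction, the $i$-th round, if there is one, is over at the end of $u_i$. ◀

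A first use of monitors gives a bound that is useful for large delays.

▶ **Proposition 8.** *For $r\le n^2$ we have $\log S(n,r)=O((n^2/r)\log n)$.*

**Proof.** Let $k=\lceil n^2/r\rceil$. The monitor stores one cover $x$, initially $x_0$, and halts if it becomes undefined. Let $q$ be its head. If $|U(x)|\le k$, the monitor watches $U(x)$ and halts. Otherwise it sorts the states $p\in U(x)$ by decreasing $\rho(q,p)$. It replaces $x$ by $(q,p')$, where $p'$ is the $(k+1)$-st state in this order. It then watches $q$ together with the first $k$ states, and repeats.

Between rounds, all surviving tokens from $Q_\varepsilon$ lie in $U(x)$. By Lemma 5(2), after a round of the second kind the rank is below $\rho(q,p')$. So the number of vertices of rank at most $\rho(x)$ has dropped by at least $k$. Hence there are at most $\lceil n^2/k\rceil\le r$ rounds. The memory is $O(k\log n)$ bits. ◀

### Idea of the Construction

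With about $k$ bits we can watch about $k$ tokens per round, and we would like to finish in about $n/k$ rounds. In Example 3 this is easy, because the tokens do not move. In general, the tokens that are not watched may move into the positions that have just been cleared.

We select about $n/k$ covers as *pivots*. Their sets generate a chain of zones $Z_0\subseteq Z_1\subseteq\cdots$, such that a cover of low rank lies in a low zone, apart from a few positions. We can then get rid of a cover by watching these few positions and storing the pivots of the zone in its place. The new covers lose rank during the round, so we have advanced by one zone.

This replaces one cover by many. To reduce their number, we delete covers and watch the tokens that are no longer covered. This is cheap only if the tokens are known to lie in a small set. We therefore halve the range of zones recursively. Each call keeps the covers that it started with. They confine the tokens for which the call is still responsible to a set whose size is roughly that of its own range of zones.

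### Formal Description of the Monitor

Fix an integer $k$ with $\sqrt n\le k\le n$, and let $\kappa=n/k$. Let $\lambda$ be the least positive integer with $2^\lambda>\lambda\kappa$, and let $\tau=k/\lambda$. Note that $\lambda=O(\log(2\kappa))$.

**Pivots.** Start with $Z_0=\emptyset$ and go through all covers in order of non-decreasing rank. Suppose that $j-1$ pivots have been chosen and that the next cover $x$ satisfies $|U(x)\setminus Z_{j-1}|>\tau$. Then $x$ becomes the pivot $b_j$, and we set $Z_j=Z_{j-1}\cup U(x)$. The total number $m$ of pivots satisfies
$$m\le n/\tau=\lambda\kappa<2^\lambda .$$

For $0\le j<m$, a cover is *$j$-low* if its rank is less than $\rho(b_{j+1})$. Every cover is $m$-low. A $j$-low cover is also $j'$-low for $j\le j'\le m$, and it remains $j$-low when letters are read. We have:

- **(P1)** If $x$ is $j$-low, then $|U(x)\setminus Z_j|\le\tau$. Indeed, $x$ was considered before any $(j+1)$-st pivot was chosen.
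- **(P2)** If the token on the head of $b_j$ dies on $u$, then $b_j\cdot u$ is undefined or $(j-1)$-low. This is Lemma 5(2).

**Thinning.** Let $Y$ be a set of covers, $E\subseteq Q$, and $1\le g\le|Y|$. The operation $\mathsf{Thin}(Y,E,g)$ assigns each state in $E\cap U(Y)$ to one cover $y\in Y$ whose set $U(y)$ contains it. It deletes from $Y$ the $g$ covers with the fewest assigned states, and returns the set $W$ of states assigned to them. Thus:

- **(P3)** We have $|W|\le g|E|/|Y|$, where $|Y|$ is the size before the deletion. Each state that was in $E\cap U(Y)$ is afterwards in $W$ or in $U(Y)$.

**The program.** The monitor executes $\mathsf{Clear}(0,m,\{x_0\})$ from Algorithm 1 and halts. Arguments are passed by value, so each call has its own sets $X$ and $Y$. All these sets are updated by $\mathsf{Watch}$. A call with $i<j$ is *inner*, and it is *collecting* while its first recursive call is running. Choices are resolved by fixed orders on states and covers.

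**Algorithm 1** The procedures $\mathsf{Clear}$ and $\mathsf{Step}$.

```
Procedure Clear(i, j, X)
    if i = j then
        while X ≠ ∅ do
            remove a cover x from X
            Step(U(x) \ Z_i)
    else
        h ← ⌈(i+j)/2⌉,   N ← |Z_j \ Z_i| + τ|X| + k,   Y ← ∅
        Clear(h, j, X)                        // Step fills Y during this call
        while |Y| ≥ N/k do
            W ← Thin(Y, U(X) \ Z_i, ⌊|Y|·k/N⌋)
            Step(W)
        Clear(i, h−1, Y)

Procedure Step(W)
    forall collecting calls, with their variables i, h, Y do
        forall l with i < l ≤ h and the head of b_l in the current class do
            add b_l to Y and add the head of b_l to W
    Watch(W)
    while some collecting call has |Y| > k do
        Watch(Thin(Y, Q, ⌊k²/n⌋))
```

The arguments of $\mathsf{Thin}$ are admissible, because $N\ge k$ and $1\le k^2/n\le k$. All stored covers have their heads in the current class, so the arguments of $\mathsf{Watch}$ are admissible too. We call an execution of $\mathsf{Step}$ a *step*.

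### Correctness

▶ **Lemma 9.** *Suppose that a token lies in $U(X)$ when $\mathsf{Clear}(i,j,X)$ is called, and is alive when the call returns. Then it lies in $Z_i$ at the beginning of some step executed during the call.*

**Proof.** We use induction on $j-i$. By Lemma 5(1), a living token that lies in the set of a stored cover stays in it when letters are read.

Let $i=j$. The loop ends with $X=\emptyset$, so at some point a cover $x$ is removed while the token lies in $U(x)$. The token survives the following step and is therefore not watched. So it lies in $Z_i$.

Now let $i<j$, and assume that the token is never in $Z_i$ at the beginning of a step. By induction for the first recursive call, it lies in $Z_h$ at the beginning of some step. It then lies in $U(b_l)$ for some $i<l\le h$. The token is in the current class, and hence so is the head of $b_l$. Thus $b_l$ is added to $Y$.

From then on the token stays in $U(Y)$. Indeed, whenever $Y$ is thinned, the token lies in the set $E$ passed to $\mathsf{Thin}$. This is clear for $E=Q$. It holds for $E=U(X)\setminus Z_i$ by our assumption, since the next step begins at once. The token is not in the returned set, because that set is watched. So (P3) keeps it in $U(Y)$.

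The token therefore lies in $U(Y)$ when the second recursive call starts. The induction hypothesis for that call contradicts our assumption. ◀

Since $Z_0=\emptyset$, the monitor halts only after all tokens from $Q_\varepsilon$ have died.

### Size and Delay

▶ **Lemma 10.** *In each call $\mathsf{Clear}(i,j,X)$, all covers in $X$ are $j$-low. Each step adds at most $m$ covers in total, and each round watches at most $k+m$ tokens.*

**Proof.** The first claim holds for the initial call and is inherited by first recursive calls. Each cover in $Y$ stems from a pivot $b_l$ with $l\le h$ whose head has been watched. By (P2) it is $(h-1)$-low, which gives the claim for second recursive calls.

The active descendants of a collecting call work on subintervals of $[h,j]$. So the ranges $i<l\le h$ of the collecting calls are disjoint, and a step adds at most $m$ pivots and $m$ heads.

Apart from these heads, a round watches at most $k$ tokens. For $i=j$ this follows from (P1). In an inner call, $|X|$ never increases, so (P1) gives $|U(X)\setminus Z_i|\le N$ throughout the call. Then (P3) gives $|W|\le k$. In the loop of $\mathsf{Step}$, (P3) gives the bound $(k^2/n)\cdot n/k=k$. ◀

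▶ **Lemma 11.** *Let $R$ be the number of steps started in a finite part of an execution, and let $y=\min(k,\,1+mR)$. Then*
$$R\le 23\lambda\kappa(1+\ln y),$$
*and at most $R\,(1+2\lambda n^2/k^3)$ rounds are started.*

**Proof.** The interval $[0,m]$ has at most $2^\lambda$ elements and is halved at each level. So there are at most $m$ inner calls, all at depths $0,\dots,\lambda-1$.

Let $m_d$ be the number of inner calls at depth $d$, and let $\Delta_d$ be the sum of their values $N/k$. Let $\sigma_d$ be the sum of the initial sizes of $X$ over all calls at depth $d$. The sets $Z_j\setminus Z_i$ at one depth are disjoint. An inner call passes its $X$ to its first child, and fewer than $N/k$ covers to its second child. Hence
$$\sigma_0=1,\qquad \Delta_d\le\kappa+\sigma_d/\lambda+m_d,\qquad \sigma_{d+1}\le\sigma_d+\Delta_d .$$
It follows that $\sigma_d\le(1+1/\lambda)^\lambda(1+\lambda\kappa+m)\le9\lambda\kappa$ for all $d\le\lambda$, and therefore $\sum_d\Delta_d\le11\lambda\kappa$.

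The calls with $i=j$ receive at most $1+\sum_d\Delta_d\le12\lambda\kappa$ covers in total. They make at most one step per cover.

When an inner call reaches its loop, we have $|Y|\le k$ by the loop of $\mathsf{Step}$, and $|Y|\le mR$ by Lemma 10. Each iteration deletes at least a fraction $k/(2N)$ of $Y$. So there are at most $1+(2N/k)\ln y\le(N/k)(1+2\ln y)$ iterations. Summing over the inner calls gives
$$R\le12\lambda\kappa+11\lambda\kappa(1+2\ln y)\le23\lambda\kappa(1+\ln y).$$

Finally, each step consists of one round and the rounds of its loop. Each round of the latter kind deletes at least $k^2/(2n)$ covers, and at most $mR$ covers are added in total. So there are at most $2mRn/k^2\le2R\lambda n^2/k^3$ such rounds. ◀

▶ **Theorem 12.**

1. *For $\sqrt n\le k\le n$, the language of each $n$-state DBA has a safe DFA with $2^{O(k\log^2n)}$ states and delay $O\big(\frac nk\log^2n+\frac{n^3}{k^4}\log^3n\big)$.*
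2. *For each $\epsilon>0$ there is an $r$ such that $S(n,r)\le2^{\epsilon n}$ for all large $n$.*

**Proof.** We apply Lemma 7 to the monitor. At most $\lambda+1$ calls are active at any time. Between steps, all their sets $X$ and $Y$ have at most $k$ elements. During a step there are at most $m$ further covers and $k+m$ watched tokens. The remaining data of a call take $O(\log n)$ bits. Since $m\le\lambda\kappa\le\lambda k$, the memory is $O(\lambda k\log n)=O(k\log^2n)$ bits. The bound on the delay follows from Lemma 11 with $y\le k$.

For the second claim, fix an integer $c\ge3$ and let $k=\lceil n/c\rceil$. Then $\kappa$, $\lambda$ and $m$ are bounded in terms of $c$. The inequality $R\le23\lambda\kappa(1+\ln(1+mR))$ bounds $R$ in terms of $c$ as well. The same then holds for the number of rounds and the number of stored covers. So the monitor has at most
$$n^{O_c(1)}\sum_{t\le k+m}\binom nt=2^{(H(1/c)+o(1))n}$$
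configurations, where $H$ is the binary entropy function. It remains to choose $c$ with $H(1/c)<\epsilon$. ◀

## 5 Lower Bounds

We now construct languages for which a small safe DFA must have a large delay. The basic device is a block of $k$ tokens, with letters that swap two tokens and letters that remove one. As in [6], a small automaton cannot tell whether all tokens of the block are gone.

A DBA can avoid this question if the tokens have to move on from block to block, and cannot return to an earlier block in large numbers. Disjoint blocks achieve this, but only $n/k$ of them fit into $n$ states. We use many more blocks, with small pairwise intersections. Few tokens survive a return to an earlier block, and the DBA can follow those individually.

**The alphabet.** Let $V$ be a finite set, and let $B_1,\dots,B_T\subseteq V$ be *blocks* of size $k$ with $|B_s\cap B_t|\le d$ for $s\ne t$. Let $M\ge1$. Each *ordinary* letter $a$ has a source $s$, a target $t$, and a partial injection $f_a$ from $B_s$ to $B_t$. For each $t$ there are the following ordinary letters with source $t$.

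- For distinct $v,v'\in B_t$, a *swap* with target $t$. It exchanges $v$ and $v'$, and fixes the rest of $B_t$.
- For $v\in B_t$, a *removal* $e_{t,v}$ with target $t$. It is the identity on $B_t\setminus\{v\}$.
- An *advance* $z_t$ with target $t+1$, where $T+1$ means $1$. It is a fixed bijection from $B_t$ to $B_{t+1}$.

In addition, there is a letter $\#_g$ for each $g\in G=\{1,\dots,M\}\times V$.

**The automaton.** The states of the DBA $\mathcal B$ are the *idle states* $1,\dots,T$, the *candidate sets* $C\subseteq V$ with $1\le|C|\le d$, and the elements of $G$. These are at most $T+|V|^d+M|V|$ states. The initial state is $1$, and unreachable states are discarded.

The letter $\#_g$ leads from every state to $g$ by a non-accepting transition. Now let $a$ be an ordinary letter with source $s$ and target $t$. To *restart* means to take an accepting transition to the idle state $t$.

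- From a candidate set $C$, go to $f_a(C)$ if this set is non-empty and $a\ne z_T$. Otherwise restart.
- From the idle state $s$, restart if $a$ is an advance. Otherwise stay in $s$.
- From an idle state $s'\ne s$, apply the first rule to the possibly empty set $C=B_{s'}\cap B_s$.
- From $(i,v)\in G$, go to $(i,f_a(v))$ if $a\ne z_T$, and to $(i+1,f_a(v))$ if $a=z_T$. If this pair is undefined or not in $G$, restart.

Only restarts are accepting. Every transition from a state $g\in G$ to a state in $G$ is quiet, because $\#_g$ leads back to $g$.

▶ **Lemma 13.** *All states of $\mathcal B$ are equivalent.*

**Proof.** All runs merge at a letter $\#_g$. So we only need to consider words $a_1a_2\cdots$ of ordinary letters.

A *jump* is a position $j>1$ at which the source of $a_j$ differs from the target of $a_{j-1}$. An *event* is a jump or a position with an advance. A *thread* is an infinite sequence $v_i,v_{i+1},\dots$, starting at any position $i$, such that $a_j\ne z_T$ and $v_{j+1}=f_{a_j}(v_j)$ for all $j\ge i$. We show that a run from any state is accepting if and only if the word has infinitely many events and no thread.

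A run that stays in $G$ is rejecting. It reads $z_T$ only finitely often, so its second components eventually form a thread. The claim holds for such runs. Every other run eventually stays outside $G$. Whenever it is idle after a letter, its state is the target of that letter. We distinguish three cases.

*There are finitely many events.* After the last event, an idle state is never left and only takes non-accepting transitions. Every restart leads to an idle state, so the run is rejecting.

*There are infinitely many events and there is a thread.* Then $z_T$ occurs finitely often. Without jumps, infinitely many advances would cycle through all of $z_1,\dots,z_T$. So there are infinitely many jumps. Suppose that the run restarts after the thread has begun. It is then idle until the next jump $j$. The element $v_j$ lies in the block of the target of $a_{j-1}$ and in the block of the source of $a_j$. So the run enters a candidate set that contains $v_{j+1}$. It follows the thread from there and never restarts again. Hence it is rejecting.

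*There are infinitely many events and there is no thread.* The run cannot stay among the candidate sets forever, since one of the finitely many candidates would give a thread. It leaves them by a restart. From an idle state, the next event causes a restart or leads to a candidate set. So the run is accepting. ◀

▶ **Lemma 14.** *Each safe DFA for $L(\mathcal B)$ with delay $r<MT$ has at least $\binom{k}{\lfloor k/2\rfloor}$ states.*

**Proof.** Let $\ell=\lfloor k/2\rfloor$, and let $\mathcal D$ be safe with fewer than $\binom k\ell$ states. We call the $MT$ sets $F=\{i\}\times B_t$ *stages*, and order them lexicographically by $(i,t)$. Fix such a stage $F$.

We first claim the following. If $|\mathrm{Tok}(s)\cap F|\ge\ell$, then there is a word $w$ of swaps with source $t$ that acts as the identity on $B_t$ and satisfies $|\mathrm{Tok}(sw)\cap F|>\ell$.

Restrict $\mathcal D$ to these swaps, and choose a word that leads from $s$ into a bottom strongly connected component. Let $w$ be this word followed by its reversal. Then $w$ acts as the identity, and $sw$ is in the component. Swaps permute $F$, so by (1) they cannot decrease $|\mathrm{Tok}(\cdot)\cap F|$. This size is therefore constant on the component, and at least $\ell$. For each state $s'$ of the component and each swap $a$ it follows that
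$$\mathrm{Tok}(s'a)\cap F=(\mathrm{Tok}(s')\cap F)\cdot a .$$
The swaps generate all permutations of $F$, so all subsets of $F$ of this size occur in the component. Since $\mathcal D$ has fewer than $\binom k\ell$ states, the size is not $\ell$. This proves the claim.

Now let $|\mathrm{Tok}(s)\cap F|>\ell$, suppose that there is a next stage $F'$, and write $B_t=\{v_1,\dots,v_k\}$. A removal lowers $|\mathrm{Tok}(\cdot)\cap F|$ by at most one. Applying the claim after each removal, we obtain a word
$$u=e_{t,v_1}w_1\,e_{t,v_2}w_2\cdots e_{t,v_k}w_k\,z_t$$
such that the size exceeds $\ell$ just before $z_t$. The letter $z_t$ maps $F$ bijectively to $F'$, so $|\mathrm{Tok}(su)\cap F'|>\ell$.

The word $u$ is a pattern. Each $w_j$ acts as the identity, so the composition of the partial maps of $u$ is empty. Hence $\mathcal B$ restarts on $u$ from every state other than the idle state $t$. From that state it restarts on $z_t$. So all tokens die on $u$, and Lemma 4 applies.

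By Lemma 13, the set $\mathrm{Tok}$ of the initial state of $\mathcal D$ contains the whole first stage. Passing through the stages, we obtain an $(MT-1)$-fold pattern that leads to a state $s$ with $\mathrm{Tok}(s)\ne\emptyset$. By (1), this is not the accepting sink. So $\mathcal D$ accepts no prefix of this word. ◀

To obtain many blocks with small intersections we use graphs of polynomials, as in the designs of Nisan and Wigderson [8].

▶ **Theorem 15.**

1. *For $r\le\sqrt n$ we have $\log S(n,r)=\Omega(n/r)$.*
2. *For each fixed integer $d\ge1$ and all $r\le n^{2-1/d}$ we have $\log S(n,r)=\Omega\big(n^{1/(d^2+d)}\big)$.*

*Both bounds hold for prefix-independent languages over alphabets of size $O(n^2)$.*

**Proof.** We use Lemma 14 and the inequality $\binom k{\lfloor k/2\rfloor}\ge2^{\lfloor k/2\rfloor}$.

For the first claim, take $T=1$, $d=0$ and $M=r+1$, with $V=B_1$ of size $k=\lfloor(n-2)/(r+1)\rfloor$. Then $\mathcal B$ has at most $n$ states and $r<MT$.

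For the second claim, choose a prime $P$ with
$$\tfrac12(n/4)^{1/(d+1)}\le P\le(n/4)^{1/(d+1)} .$$
Let $k=\lfloor cP^{1/d}\rfloor$, where the constant $0<c\le1$ is fixed below, and let $V=\{1,\dots,k\}\times\mathbb F_P$. For each polynomial $\varphi$ over $\mathbb F_P$ of degree at most $d$, take the block $\{(j,\varphi(j))\mid1\le j\le k\}$. There are $T=P^{d+1}$ blocks, and any two share at most $d$ elements.

We have $T\le n/4$, $|V|^d\le P^{d+1}\le n/4$, and $|V|=kP\le n/4$. Let $M=\lfloor n/(2kP)\rfloor\ge n/(4kP)$. Then $\mathcal B$ has at most $n$ states, and
$$MT\ \ge\ \frac{nP^d}{4k}\ \ge\ \frac{nP^{\,d-1/d}}{4c}\ \ge\ \frac{\gamma_d}{c}\,n^{2-1/d}$$
for a constant $\gamma_d>0$ that depends only on $d$. For $c<\gamma_d$ we get $r<MT$. Finally, $k=\Omega(n^{1/(d^2+d)})$.

In both cases the alphabet has $O(Tk^2+M|V|)=O(n^2)$ letters. ◀

Putting the upper and lower bounds together gives the main result.

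▶ **Theorem 16.** *Let $r=r(n)$.*

1. *For $1\le r\le n$,*
$$\Omega\Big(\frac nr+\sqrt n\Big)\ \le\ \log S(n,r)\ \le\ O\Big(\Big(\frac nr+\Big(\frac{n^3}{r}\Big)^{1/4}\Big)\log^4n\Big).$$
*In particular, $S(n,r)=2^{\tilde\Theta(n/r)}$ for $r\le n^{1/3}$, and $S(n,n)=2^{\tilde\Theta(\sqrt n)}$.*
2. *$S(n,r)=2^{o(n)}$ if and only if $r\to\infty$.*
3. *$S(n,r)=2^{n^{o(1)}}$ if and only if $r\ge n^{2-o(1)}$.*

**Proof.** The lower bound in the first claim combines the two parts of Theorem 15, with $d=1$ in the second. For the upper bound, let
$$k=\big\lceil C\,\big(n/r+(n^3/r)^{1/4}\big)\log^2n\big\rceil$$
for a large constant $C$. Since $r\le n$, we have $k\ge\sqrt n$. If $k>n$, the bound $S(n,r)\le2^n$ suffices. Otherwise Theorem 12(1) gives delay $r$ with $2^{O(k\log^2n)}$ states. For $r\le n^{1/3}$ the term $n/r$ dominates.

The second claim follows from Theorems 12(2) and 15(1).

For the third claim, Proposition 8 and Theorem 6 give the upper bound when $r\ge n^{2-o(1)}$. Otherwise there is a $d$ such that $r\le n^{2-1/d}$ for infinitely many $n$, and Theorem 15(2) applies. ◀

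## 6 Conclusion

The two safe DFAs of [3] lie at opposite ends of a trade-off between size and delay. Any delay that tends to infinity removes the cost of $2^{\Theta(n)}$, and up to $r=n^{1/3}$ the exponent falls essentially in proportion to $1/r$. Polynomial size, however, requires an almost quadratic delay in the worst case. With quadratic delay, $n^2+1$ states suffice, and waiting longer saves only lower-order terms.

We have not determined the whole trade-off. For $n^{1/3}<r<n$, the loss in our upper bound comes from the loop in $\mathsf{Step}$ that limits the number of stored covers. We conjecture that $\log S(n,r)=\tilde\Theta(n/r+\sqrt n)$ for all $r\le n$. For $r=n^{2-\epsilon}$ with small $\epsilon$, our bounds on $\log S(n,r)$ are $n^{\Omega(\epsilon^2)}$ and $O(n^\epsilon\log n)$. It also remains open what the trade-off is over a fixed alphabet, and whether the priority mappings of [4] admit a similar one for parity automata.
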